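# How Often Does a Stacked Bound Miss?

Claude

*Autonomous unpublished manuscript*

### Sharp Coverage Guarantees for Pooled Historical Transport

**Abstract.** Historical transport takes a policy event's untreated treated–comparison gap to be a mixture of its $J$ past gaps. When events use different mixtures, the bound computed from their stacked history can exclude the average effect. We determine how often this can happen when histories are independent across events and exchangeable over dates. The worst-case probability is $1/2$ with two dates. It tends to $1/4$, not to zero, as the history grows. If each event mixes at most a fraction $\rho$ of the dates, the worst case on each side tends to $\rho/(1+\sqrt\rho)^2$. If each event repeats one date of an i.i.d. history, it is exactly $J^{-J/(J-1)}$. For Gaussian histories with any common serial correlation, coverage is at least $1/2$. Imposing probability feasibility on the stack can reduce coverage to zero, while realigning the histories at random gives intervals with any prescribed coverage.

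## 1 Introduction

A study of several policy events usually reports one average effect. Hounyo (2026) shows that this is delicate under historical transport. Suppose that the post-policy gap of event $e$ is a mixture of its own past gaps,

$$\nu_{e,*}=\sum_{s=1}^J\lambda_{es}\nu_{e,s},\qquad \lambda_{es}\ge0,\quad \sum_s\lambda_{es}=1. \tag{1}$$

The stacked bound averages the events date by date and then mixes over dates. It is justified when the weights $\lambda_e$ agree. When they differ it may exclude the truth, as it does in 29 percent of Hounyo's simulated designs with three events and two dates.

We ask what governs that number, how large it can be, and whether a longer history removes it. There is reason to expect that it does. The range of $J$ continuous exchangeable draws misses one more draw with probability $2/(J+1)$, and a mixture of past gaps is less variable than a fresh draw. The expectation turns out to be wrong, and mixing is the cause.

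**What the paper does.** The results allow any number of events and any weights.

- *Long histories do not make stacking safe.* The worst-case probability of a miss is $1/2$ for $J=2$, is at least $2/9$ for every $J$, and converges to $1/4$. We find its one-sided limit as a function of the share of dates an event may mix. That limit vanishes exactly when the share does (Theorem 1).
- *Single base dates are safer than mixtures.* If each event repeats one date, the sharp one-sided bound is $J^{-J/(J-1)}$ (Theorem 2).
- *Serial correlation.* Gaussian histories with a common covariance, up to scale, are covered with probability at least $1/2$, whatever the covariance (Theorem 3). With many events, the miss rate in Hounyo's design tends to $0.283$.
- *Coherence and repair.* Misses are small on average (Proposition 1). Discarding infeasible stacked mixtures can remove all coverage (Proposition 2). Restacking restores it (Proposition 3).

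**Related literature.** The historical range is due to Ban, Kédagni, Chen and Denteh (2026). The closest work is Hounyo (2026), which compares the identified sets of the stacked and event-specific models and reports the simulation above, but gives no probability bound. Liu (2026) finds in simulations that the sensitivity analysis of Rambachan and Roth (2023) can under-cover after cohorts are aggregated. Coverage by a sample range goes back to Wilks (1941) and underlies the intervals of Kuchibhotla, Balakrishnan and Wasserman (2024). Their targets are a new draw or a fixed parameter, whereas ours is built from the same entries as the range. That averaging can make heavy-tailed variables stochastically larger is the theme of Chen, Embrechts and Wang (2025), and a related effect drives our lower bounds. We know of no earlier version of Theorems 1–3. The classical tools are credited where they are used.

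Section 2 sets out the model. Section 3 gives the distribution-free results, Section 4 treats Gaussian histories, and Section 5 discusses coherence and restacking. The two longer proofs form the Appendix.

## 2 Model

### 2.1 Setup

There are $E$ events with aggregation weights $\omega_e$, and $J\ge2$ historical dates. Each event satisfies (1). For an outcome score $u$, define

$$X_{es}=\omega_e\int u\,d\nu_{e,s},\qquad S_s=\sum_eX_{es},\qquad T=\sum_e\sum_s\lambda_{es}X_{es}.$$

Rows of $X$ are events and columns are dates. The average effect is the observed post-policy contrast minus $T$. The signed stacked bound replaces $T$ by the interval $\mathcal I=[\min_sS_s,\max_sS_s]$. It misses on one of the events

$$\mathcal U=\{T>\max_sS_s\},\qquad \mathcal L=\{T<\min_sS_s\}.$$

Hounyo's *coherent* bound keeps only those mixtures whose stacked counterfactual is a probability law. It equals the signed bound whenever the stacked counterfactual of every single date is a law. Any bounded array, after rescaling, arises in this way from a binary outcome. Our lower bounds therefore apply to both versions. The upper bounds concern $\mathcal I$, and Section 5 shows that they need not extend further.

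**Assumption 1.** The weights $\lambda_e$ are fixed. The rows of $X$ are independent, and each row is exchangeable.

Adding any constant, even a random one, to a row changes neither $\mathcal U$ nor $\mathcal L$. Random weights are covered if the assumption holds conditionally on them.

### 2.2 Content of the assumption

Events may differ arbitrarily in the level, scale and shape of their gaps. What the assumption excludes is any systematic alignment of dates, across events or with the weights. Some restriction of this kind is needed. If two rows have distinct entries, are negatives of each other, and put their weight on different single dates, then $\mathcal I=\{0\}$ and $T\ne0$.

All gaps are population quantities. The probabilities below describe variation across histories and contain no sampling error.

### 2.3 Tools

*Harris's inequality* (Harris, 1960) states that increasing functions of independent real variables are nonnegatively correlated. An increasing and a decreasing event thus have joint probability at most the product of their probabilities.

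Given the unordered entries of each row, Assumption 1 makes the rows independent uniform permutations of fixed numbers. The column sums are then *negatively associated* (Joag-Dev and Proschan, 1983). In particular, the indicators $\mathbf 1\{S_s\le x\}$ have nonpositive covariances, so under this conditioning

$$\operatorname{Var}\Bigl(\sum_sc_s\mathbf 1\{S_s\le x\}\Bigr)\le\frac1{4J}\qquad\text{for constants }c_s\in[0,1/J]. \tag{2}$$

The same holds with $S_s\ge x$.

**Lemma 1 (Random base dates).** *Draw dates $\sigma_e\sim\lambda_e$ independently of each other and of $X$, and put $\widetilde T=\sum_eX_{e\sigma_e}$. Then $T=\mathbb E[\widetilde T\mid X]$, and $\widetilde T$ has the law of $S_1$. Hence $\mathbb E\phi(T)\le\mathbb E\phi(S_1)$ for convex $\phi$.*

*Proof.* Given $\sigma$, the variables $X_{e\sigma_e}$ are independent and have the laws of the $X_{e1}$. The last claim is Jensen's inequality. ∎

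## 3 When Stacking Misses

### 3.1 The worst case

Let $M_J$ be the supremum of $\mathbb P(\mathcal U\cup\mathcal L)$ over all $E$, all weights and all laws satisfying Assumption 1. Let $p_{J,m}$ be the supremum of $\mathbb P(\mathcal U)$ when each $\lambda_e$ has at most $m$ nonzero coordinates. By a change of sign, it is also the supremum of $\mathbb P(\mathcal L)$.

**Theorem 1 (Worst-case miss probability).**

*(i) $M_2=1/2$.*

*(ii) $M_J\ge\lfloor J^2/4\rfloor/J^2$ for every $J$, and $\lim_{J\to\infty}M_J=1/4$.*

*(iii) If $J\to\infty$ and $m/J\to\rho\in[0,1]$, then*

$$p_{J,m}\longrightarrow\psi(\rho)=\frac{\rho}{(1+\sqrt\rho)^2}.$$

*The limits are unchanged if the suprema are restricted to two events with bounded entries that are i.i.d. within each row.*

*Proof of (i) and of the lower bounds.* (i) The differences $D_e=X_{e1}-X_{e2}$ are independent and symmetric. Put

$$A=T-S_2=\sum_e\lambda_{e1}D_e,\qquad B=S_1-T=\sum_e\lambda_{e2}D_e. \tag{3}$$

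Both are symmetric and increasing in $(D_e)$. By Harris's inequality,

$$\mathbb P(\mathcal U)=\mathbb P(A>0,\,B<0)\le\mathbb P(A>0)\,\mathbb P(B<0)\le\tfrac14,$$

and likewise for $\mathcal L$. Equality holds for two events with continuous $D_e$ and weights $(1,0)$ and $(0,1)$.

(ii) Let row 1 contain $\lfloor J/2\rfloor$ entries $-1$ and zeros elsewhere, with all weight on date 1. Let row 2 contain a single $1$ and zeros elsewhere, with equal weights. Shuffle both rows. If $X_{11}=0$ and the $1$ shares a date with a $-1$, then $T=1/J$ and $\max_sS_s=0$. This has probability $\lceil J/2\rceil\lfloor J/2\rfloor/J^2$.

(iii) Let $\rho>0$. Row 2 is a shuffle of $2J,(2J)^2,\dots,(2J)^J$, with equal weights on $m$ dates. Row 1 has all weight on date 1. Its entries are i.i.d., equal to $-L$ with probability $q$ and to zero otherwise, where $L$ exceeds every entry of row 2.

Let $x$ be the largest entry of row 2 on its $m$ dates, and let $I$ be its rank from the top of the row. Suppose that $X_{11}=0$ and that row 1 equals $-L$ at the dates of the top $I$ entries. Then

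$$T\ge x/m>x/(2J)\ge\max_sS_s.$$

For fixed $i$, we have $\mathbb P(I=i)\to\rho(1-\rho)^{i-1}$, and date 1 carries one of the top $i$ entries with probability $i/J$. Therefore

$$\liminf p_{J,m}\ge\sum_{i\ge1}\rho(1-\rho)^{i-1}q^i(1-q)=\frac{\rho q(1-q)}{1-(1-\rho)q}.$$

At $q=1/(1+\sqrt\rho)$ this equals $\psi(\rho)$.

For an i.i.d. example, draw the exponents in row 2 independently and uniformly from $\{1,\dots,J^3\}$. They are distinct with probability tending to one. Since $\psi(1)=1/4$, this example also serves for (ii). ∎

The upper bounds in (ii) and (iii) are proved in Appendix S1.

The example in (ii) shows the mechanism. One event has an exceptional date, and its mixture inherits a share of it. In the stack, a second event cancels that date. The truth is affected by an episode that the stacked history does not show.

The upper bounds say that, in a long history, no other mechanism does more harm. The two sides also cannot both be bad: each can approach $1/4$, but their sum is asymptotically at most $1/4$ as well.

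### 3.2 Single base dates

Suppose that each event satisfies parallel trends relative to one unknown date, which may differ across events. After rows with the same base date are added together, $T$ is the trace of a square matrix. The question is then how often a trace exceeds every column sum.

**Theorem 2 (Single base dates).** *Let Assumption 1 hold with i.i.d. entries within each row, and let each $\lambda_e$ put all its weight on one date. Then*

$$\mathbb P(\mathcal U)\le J^{-J/(J-1)},\qquad \mathbb P(\mathcal L)\le J^{-J/(J-1)}.$$

*The constant is sharp for every $J$.*

*Proof.* Add together the rows that share a base date, inserting a zero row for each unused date. Then $E=J$ and $T=\sum_eX_{ee}$. Column $s$ lies below $T$ exactly when

$$\sum_{e\ne s}X_{es}<\sum_{e\ne s}X_{ee}. \tag{4}$$

Given the diagonal, these $J$ events are independent. The conditional probability $f_s$ of (4) does not depend on $X_{ss}$.

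The two sides of (4) are independent and identically distributed. Hence $\mathbb Ef_s^{J-1}$ is the probability that a given one of $J$ i.i.d. variables strictly exceeds the others, which is at most $1/J$.

We use the inequality of Loomis and Whitney (1949) in the form of Finner (1992). If $f_1,\dots,f_J$ are nonnegative functions of $J$ independent variables and $f_s$ omits the $s$th variable, then $\mathbb E\prod_sf_s\le\prod_s(\mathbb Ef_s^{J-1})^{1/(J-1)}$. Since $\mathbb P(\mathcal U)=\mathbb E\prod_sf_s$, the bound follows. Replace $X$ by $-X$ for $\mathcal L$.

For equality, let all $-X_{es}$ be gamma with shape $1/(J-1)$ and unit scale. A sum of $J-1$ of them is standard exponential, so $f_s=\exp(\sum_{e\ne s}X_{ee})$. Then

$$\mathbb P(\mathcal U)=\bigl(\mathbb Ee^{(J-1)X_{11}}\bigr)^J=J^{-J/(J-1)}.$$

Truncation gives bounded arrays that approach this value. ∎

The total miss probability is thus at most $0.385$ with three dates, $0.315$ with four and $0.155$ with ten. These values are below the rate $2/(J+1)$ for a fresh draw. Moving from single dates to general mixtures raises the worst case from order $1/J$ to a constant, although it lowers $T$ in convex order.

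### 3.3 The size of a miss

In the examples of Theorem 1, the truth lies only just outside the interval. This is true on average in general.

**Proposition 1 (Expected excess).** *Under Assumption 1 with integrable i.i.d. entries within each row, and for any weights,*

$$\mathbb E\operatorname{dist}(T,\mathcal I)\le\mathbb E\,\operatorname{length}(\mathcal I)/J.$$

*Proof.* By Lemma 1 and convexity of the distance, we may replace $T$ by $\widetilde T$. Let $F$ be the distribution function of $S_1$. Given $\sigma$, Harris's inequality yields

$$\mathbb P\bigl(\max_sS_s\le x<\widetilde T\bigr)+\mathbb P\bigl(\widetilde T\le x<\min_sS_s\bigr)\le F^J(1-F)+F(1-F)^J,$$

with $F=F(x)$. The left side integrates over $x$ to the expected distance. The expected length is $\int\{1-F^J-(1-F)^J\}\,dx$, whose integrand is the probability that a binomial$(J,F)$ variable is neither $0$ nor $J$.

For $J\ge3$, the values $1$ and $J-1$ alone contribute at least $J$ times the right side of the display. For $J=2$ there is equality. ∎

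## 4 Gaussian Histories and Many Events

Gaps are often serially correlated. For Gaussian histories, exchangeability can be dropped.

**Theorem 3 (Arbitrary serial correlation).** *Let row $e$ be $\sqrt{w_e}\,G_e$, where $w_e\ge0$ and the $G_e$ are independent $N(0,\Sigma)$ vectors. Let the weights be arbitrary and fixed.*

*(i) For every $\Sigma$, $\mathbb P(\mathcal U\cup\mathcal L)\le1/2$. For every $J$, some design attains this bound.*

*(ii) If $\Sigma$ is the identity, then $\mathbb P(\mathcal U\cup\mathcal L)\le2J^{-J/(J-1)}$.*

The proof is in Appendix S2. By part (ii), the gap between mixtures and single dates in Section 3 disappears for Gaussian entries.

The bound in (i) is attained by random linear trends. Take $X_{es}=s\zeta_e$ with independent standard normal $\zeta_1,\zeta_2$, and base dates $1$ and $J$. Then $T-S_1=(J-1)\zeta_2$ and $S_J-T=(J-1)\zeta_1$, so the bound misses exactly when $\zeta_1\zeta_2<0$.

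Adding events does not remove the problem either. Let $J=2$, and let the pairs $(\lambda_{e1},D_e)$ be i.i.d. copies of $(\lambda,D)$, with $D$ square integrable and symmetric given $\lambda$. A miss is the event $AB<0$ in (3). If neither $A$ nor $B$ is degenerate, the central limit theorem gives

$$\mathbb P(\mathcal U\cup\mathcal L)\to\frac{\arccos r}{\pi},\qquad r=\frac{\mathbb E[\lambda(1-\lambda)D^2]}{\bigl(\mathbb E[\lambda^2D^2]\;\mathbb E[(1-\lambda)^2D^2]\bigr)^{1/2}}.$$

In Hounyo's simulation $\lambda$ is uniform. The two historical perturbations are shifted to have zero $\lambda$-weighted mean, and then divided by their largest absolute entry, which we take over both dates. This gives $D=\zeta/\max(\lambda,1-\lambda)$, with $\zeta$ bounded, symmetric and independent of $\lambda$. Integration yields

$$r=\frac{2\log2-1}{2-2\log2},\qquad \frac{\arccos r}{\pi}\approx0.283.$$

The stacked counterfactuals in that design converge to the uniform law, so the coherent bound has the same limit. The 29 percent reported for three events is close to the rate with infinitely many.

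## 5 Coherence and Restacking

### 5.1 Coherence can remove the guarantee

The true counterfactual is a probability law, so discarding mixtures that are not laws may seem harmless. In a stack it is not, because the discarded mixtures may be the ones that reproduce the true value of the score.

**Proposition 2 (Coherence without coverage).** *For every $J\ge2$ there are two events satisfying (1) and Assumption 1, with valid counterfactual laws, such that almost surely the signed stacked bound contains the average effect, while the coherent stacked bound is nonempty and excludes it.*

*Proof.* Take outcomes $\{1,\dots,J,a,b\}$ and equal aggregation weights. Both post-policy comparison laws are $\mu=(\delta_a+\delta_b)/2$.

For event 1, the treated law at date $s$ is $\delta_{\pi(s)}$, where $\pi$ is a uniform permutation. The historical comparison law is uniform on $\{1,\dots,J\}$, and $\lambda_1$ is uniform. Its counterfactual is $\mu$.

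For event 2, the treated law at date $s$ is $\mu+\xi_s(\delta_a-\delta_b)$, with $\xi_s$ i.i.d. uniform on $[-1/2,1/2]$. The historical comparison law is $\mu$, and the base date is 1. Its counterfactual is also a law.

For the score $\mathbf 1_{\{a\}}$ we have $S_s=\xi_s/2$ and $T=S_1\in\mathcal I$. A stacked mixture with weight $\lambda$ gives outcome $\pi(s)$ the mass $(\lambda_s-1/J)/2$. It is therefore coherent exactly when $\lambda$ is uniform. The coherent bound for $T$ is the single point $J^{-1}\sum_sS_s$, which almost surely differs from $S_1$. ∎

### 5.2 Restacking

The stack uses one alignment of the events' histories. Using all alignments gives a valid interval. Let $V=\sum_eX_{es_e}$, where the dates $s_e$ are independent and uniform, and let $\mathbb E^*$ average over these dates only. For $0<\alpha<1$, define

$$\overline c=\min_t\Bigl\{t+\frac2\alpha\mathbb E^*(V-t)_+\Bigr\},\qquad \underline c=\max_t\Bigl\{t-\frac2\alpha\mathbb E^*(t-V)_+\Bigr\}.$$

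These are the means of the upper and lower $\alpha/2$ tails of $V$ (Rockafellar and Uryasev, 2000). The next result combines Lemma 1 with the classical passage from convex order to tail means (Blackwell and Dubins, 1963).

**Proposition 3 (Restacked interval).** *Under Assumption 1, $\mathbb P(\underline c\le T\le\overline c)\ge1-\alpha$ for all $E$, $J$ and weights. If $R_e$ is the range of row $e$, then*

$$\overline c-\underline c\le\min\Bigl\{\sum_eR_e,\ \Bigl(2\log(2/\alpha)\sum_eR_e^2\Bigr)^{1/2}\Bigr\}.$$

*Proof.* Condition on the unordered rows. Then $\overline c$ and a minimizer $t$ are constants, and Lemma 1 gives

$$\mathbb E(T-t)_+\le\mathbb E^*(V-t)_+=\alpha(\overline c-t)/2.$$

If $\overline c>t$, Markov's inequality gives $\mathbb P(T>\overline c)\le\alpha/2$. If $\overline c=t$, that probability is zero. The lower endpoint is symmetric.

Both endpoints lie within the range of $V$, which has length $\sum_eR_e$. For $\theta>0$, the inequality $x_+\le e^{\theta x-1}/\theta$ gives $\overline c\le\theta^{-1}\log(2\mathbb E^*e^{\theta V}/\alpha)$. Insert Hoeffding's bound $\log\mathbb E^*e^{\theta V}\le\theta\mathbb E^*V+\theta^2\sum_eR_e^2/8$, optimize $\theta$, and repeat for $-V$. ∎

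For comparable events, the restacked interval is shorter than the signed event-specific bound, of length $\sum_eR_e$, by a factor of order at least $\sqrt E$. Coherence can be added event by event at no cost in coverage, since the event-specific coherent bound always contains the truth.

## 6 Conclusion

When events draw on their histories differently, the stacked bound has a coverage probability, and Table 1 gives its worst cases. A long history ensures high coverage only if events mix few dates or the gap distributions are restricted. Restacking, with coherence imposed within events, needs neither condition.

**Table 1. Worst-case probability of a miss**

| Histories | Weights | Worst case |
|---|---|---|
| Exchangeable, $J=2$ | Any | $1/2$ |
| Exchangeable, $J\to\infty$ | Any | $\to1/4$ |
| Exchangeable, $J\to\infty$ | At most $\rho J$ dates | $\to\rho/(1+\sqrt\rho)^2$ per side |
| I.i.d., any $J$ | One date | $J^{-J/(J-1)}$ per side |
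| Gaussian, any common correlation, any $J$ | Any | $1/2$ |

We have not determined $M_J$ for fixed $J\ge3$, and our proof of its limit gives no useful rate. In particular, whether $M_J\le1/2$ for every $J$ remains open.

# Appendix

## S1 Upper Bounds in Theorem 1

We clip a small number of extreme entries. After clipping, the target rarely exceeds a threshold that some column reaches. A miss must then come from the clipped amounts, and their locations are nearly independent of everything else.

### S1.1 A threshold lemma

The lemma uses exponential tilting and the Paley–Zygmund inequality, as in standard reverse Chernoff bounds.

**Lemma S1.1.** *Let $0<\eta<1/16$ and $\varepsilon=\sqrt\eta$. Let $V=\sum_eV_e$ be a finite sum of independent variables, each taking finitely many values. Suppose that there are constants $b_e$ and $h\ge0$ such that*

$$V_e\le b_e+h,\qquad \mathbb P(V_e>b_e)\le\eta\le\mathbb P(V_e\ge b_e),$$

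*and, if $h>0$, $\sum_e\mathbb P(V_e=b_e+h)\ge\eta$. Then there is a number $t$ such that*

*(a) $\mathbb P(V\ge t)\ge c(\eta)$, where $c$ is a universal positive continuous function;*

*(b) either $V\le t$ almost surely, or $\mathbb Ee^{\theta(V-t)}=8\varepsilon$ for some $\theta>0$.*

*Proof.* Put $K=1/(4\varepsilon)>1$ and $c(\eta)=\frac12K^{-12/\eta^4}$. Let $\theta_0=h^{-1}\log(1/\eta)$, with $\theta_0=\infty$ if $h=0$. For finite $\theta\in[0,\theta_0]$, define

$$W_e=e^{\theta V_e}/\mathbb Ee^{\theta V_e},\qquad W=\prod_eW_e.$$

Then $W_e\le e^{\theta h}/\eta\le\eta^{-2}$. Since $w^4-4w+3=(w-1)^2(w^2+2w+3)$,

$$\mathbb EW_e^4\le1+6\eta^{-4}\operatorname{Var}W_e\le(\mathbb EW_e^2)^{6/\eta^4}.$$

By independence, $\mathbb EW^4\le(\mathbb EW^2)^{6/\eta^4}$.

Suppose that $\mathbb EW^2=K^2$ for some such $\theta$. The Paley–Zygmund inequality, applied to $W^2$, gives

$$\mathbb P(W\ge K/2)\ge\tfrac9{16}K^4/\mathbb EW^4\ge c(\eta).$$

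Define $t$ by $W=(K/2)e^{\theta(V-t)}$. Then (a) holds, and $\mathbb Ee^{\theta(V-t)}=2/K=8\varepsilon$.

Otherwise, by continuity, $\mathbb EW^2<K^2$ for all such $\theta$. This is impossible if $h>0$. Indeed, at $\theta_0$ we have $\mathbb Ee^{\theta_0(V_e-b_e)}\le2$, so $W_e\ge1/(2\eta)$ whenever $V_e=b_e+h$. Consequently

$$\mathbb EW^2\ge\sum_e\operatorname{Var}W_e\ge\eta\,(4\eta)^{-2}=K^2.$$

Thus $h=0$. As $\theta\to\infty$, $\mathbb EW^2\to1/\mathbb P(V=\max V)$. Hence $\mathbb P(V=\max V)\ge K^{-2}\ge c(\eta)$, and $t=\max V$ works. ∎

### S1.2 Clipping

Condition on the unordered rows, so that each row is a uniform arrangement of $J$ fixed, labelled entries. Let $m/J\to\rho>0$. Fix an integer $k\ge1$ and $\eta_0\in(0,1/16)$, and put

$$n=\lceil\eta_0J\rceil,\qquad\eta=n/J,\qquad\varepsilon=\sqrt\eta.$$

Take $J$ large enough that $\eta<1/16$. Below, $O(\varepsilon)$ hides a constant depending only on $k$. Terms $o(1)$ vanish as $J\to\infty$, uniformly over $E$, the entries and the weights.

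Let $b_e$ be the $n$th largest entry of row $e$. Let $h$ be the $n$th largest of all $EJ$ numbers $(X_{es}-b_e)_+$. Clip row $e$ from above at $b_e+h$, and from below at the level given by the same rule applied to $-X$. The lower level is at most $b_e$, because $2n\le J$.

Write $Y$ for the clipped array and $Z=X-Y$ for the residuals. Fewer than $n$ residuals are positive, and fewer than $n$ are negative. A superscript will indicate the array from which $S_s$, $T$ or $\widetilde T$ is computed.

The variables $V_e=Y_{e1}$ satisfy Lemma S1.1. In particular, if $h>0$, at least $n$ entries of $Y$ equal their row's upper clipping level. Let $t$ be the threshold from the lemma. By Lemma 1, $\widetilde T^Y$ has the law of $V$, and $T^Y=\mathbb E[\widetilde T^Y\mid X]$.

**Lemma S1.2.** *(a) $\mathbb P(T^Y\le t\le\max_sS_s)\ge1-8\varepsilon-o(1)$.*

*(b) For every $H>0$, $\mathbb P(T^Y>t-\varepsilon H,\ \widetilde T^Y\le t-H/2)\le18\varepsilon$.*

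*Proof.* (a) Lemma S1.1(b) and the inequalities of Jensen and Markov give $\mathbb P(T^Y>t)\le8\varepsilon$.

The events $\{S_1^Y\ge t\}$ and $\{Z_{e1}\ge0\text{ for all }e\}$ are increasing in the independent variables $X_{e1}$. The second has probability at least $1-\eta$. By Harris's inequality, $\mathbb P(S_1\ge t)\ge c(\eta)(1-\eta)$. Now (2), with $c_s=1/J$, and Chebyshev's inequality give $\mathbb P(\max_sS_s<t)=o(1)$.

(b) Let $G=\{T^Y>t-\varepsilon H\}$. If Lemma S1.1(b) holds with $\theta\le1/H$, then $\mathbb P(G)\le8\varepsilon e^{\varepsilon}\le18\varepsilon$.

In every other case $\mathbb E(V-t)_+\le8\varepsilon H$, because $x_+\le e^{\theta x}/\theta$. Since $G$ is determined by $X$,

$$\mathbb E\bigl[(t-\widetilde T^Y)_+\mathbf 1_G\bigr]\le\mathbb E\bigl[(t-T^Y)\mathbf 1_G\bigr]+\mathbb E(\widetilde T^Y-t)_+\le9\varepsilon H.$$

Apply Markov's inequality at $H/2$. ∎

### S1.3 What a miss requires

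List the positive residuals as $H_1\ge\dots\ge H_N>0$. These numbers and their rows $e_i$ are fixed, and only their dates $s_i$ are random. Choose sets $A_e$ of exactly $m$ dates containing the supports of the $\lambda_e$. Define

$$I=\min\{i:s_i\in A_{e_i}\},\qquad\Lambda=\sum_{i\le N}\lambda_{e_is_i},\qquad t_i=t-H_i/2,$$

with $I=\infty$ if there is no such $i$. If $T^Z>0$, then $I<\infty$ and $T^Z\le H_I\Lambda$.

Three estimates are immediate.

1. Since $\mathbb E\Lambda=N/J\le\eta$, we have $\mathbb P(\Lambda>\varepsilon)\le\varepsilon$.
2. The probability that a negative residual occupies one of the dates $s_j$, $j\le k\wedge N$, is at most $k\eta$.
3. The dates $(s_j)_{j\le k\wedge N}$ are independent uniform dates conditioned to be distinct within rows. Their law is therefore within $k^2/J$, in total variation, of the independent law. In particular, $\mathbb P(k<I<\infty)\le(1-\rho)^k+o(1)$.

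Discard the three exceptional events in this list and the one in Lemma S1.2(a). On what remains of $\mathcal U$, we have $T>t\ge T^Y$. Hence $T^Z>0$, and $I=i$ for some $i\le k\wedge N$. It follows that

$$T^Y>t-\varepsilon H_i,\qquad T\le t+\varepsilon H_i.$$

For each $j\le i$,

$$S^Y_{s_j}\le S_{s_j}-H_j<t+\varepsilon H_i-H_j\le t_j.$$

Applying Lemma S1.2(b) to each $H_i$, we obtain

$$\mathbb P(\mathcal U)\le\sum_{i\le k\wedge N}\mathbb P\bigl(T^Z>0,\ I=i,\ \widetilde T^Y>t_i,\ S^Y_{s_j}\le t_j\ \forall j\le i\bigr)+(1-\rho)^k+O(\varepsilon)+o(1). \tag{S.1}$$

### S1.4 Decoupling

Call an entry *marked* if its residual is nonzero. Let $\gamma$ record the dates of the marked entries. It determines $T^Z$, $I$ and the $s_j$.

Generate $X$ as follows. Draw an array $X'$ with the law of $X$, and draw $\gamma$ independently. In each row of $X'$, move the marked entries to the dates prescribed by $\gamma$. Move any unmarked entries they displace to the vacated dates, keeping their order. The procedure commutes with relabelling the unmarked entries. Given $\gamma$, those entries are therefore uniformly arranged, and the result has the law of $X$. Draw the dates $\sigma$ of Lemma 1 independently of $(X',\gamma)$, and let $Y'$ be the clipped version of $X'$.

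If row $e$ has $n_e$ marked entries, any given date of that row is altered with probability at most $2n_e/J$. Since $\sum_en_e<2n$,

$$\mathbb P(\widetilde T^Y\ne\widetilde T^{Y'})\le4\eta,\qquad\mathbb P(S^{Y'}_{s_j}>S^Y_{s_j})\le4\eta.$$

For the second bound, note that $s_j$ is independent of the rows of $(X,X')$ other than $e_j$. In row $e_j$, the entry $Y_{e_js_j}$ is maximal, so that row cannot increase the sum.

Thus (S.1) remains true with its $i$th event replaced by

$$F_i=\bigl\{T^Z>0,\ I=i,\ \widetilde T^{Y'}>t_i,\ S^{Y'}_{s_j}\le t_j\ \forall j\le i\bigr\},$$

where now $\gamma$ is independent of $(Y',\sigma)$. Put $q_j=\mathbb P(V\le t_j)$, so that $\mathbb P(\widetilde T^{Y'}>t_i)=1-q_i$.

### S1.5 Completion of the proof

*Part (ii).* Take $m=J$ and $k=1$, so that $(1-\rho)^k=0$. If $N=0$, the sum in (S.1) is empty. Otherwise let $c_s=\mathbb P(T^Z>0,\ s_1=s)$, which is at most $1/J$. By independence and by (2) for $Y'$,

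$$\mathbb P(F_1)=\mathbb E\Bigl[\mathbf 1\{\widetilde T^{Y'}>t_1\}\sum_sc_s\mathbf 1\{S_s^{Y'}\le t_1\}\Bigr]\le(1-q_1)q_1\,\mathbb P(T^Z>0)+\frac1{2\sqrt J}.$$

In either case,

$$\mathbb P(\mathcal U)\le\tfrac14\mathbb P(T^Z>0)+O(\varepsilon)+o(1).$$

The clipping rule is symmetric under a change of sign. The same argument for $-X$ therefore gives

$$\mathbb P(\mathcal L)\le\tfrac14\mathbb P(T^Z<0)+O(\varepsilon)+o(1),$$

with the same $Z$. Add the two bounds, let $J\to\infty$, and then let $\eta_0\to0$. This proves $\limsup M_J\le1/4$.

*Part (iii).* Drop the condition $T^Z>0$ from $F_i$. Replace $s_1,\dots,s_i$ by independent uniform dates, at a cost of at most $k^2/J$. Given $(Y',\sigma)$, the resulting probability is

$$\mathbf 1\{\widetilde T^{Y'}>t_i\}\;\Bigl(\frac1J\sum_{s\in A_{e_i}}\mathbf 1\{S_s^{Y'}\le t_i\}\Bigr)\prod_{j<i}\Bigl(\frac1J\sum_{s\notin A_{e_j}}\mathbf 1\{S_s^{Y'}\le t_j\}\Bigr).$$

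Each bracket lies in $[0,1]$. By (2), it is within $1/(2\sqrt J)$ of its mean in $L^1$. Hence

$$\mathbb P(F_i)\le\rho(1-\rho)^{i-1}q_1\cdots q_i(1-q_i)+o(1).$$

The sum of the leading terms over $i\le k\wedge N$ is $Q_1$, where $Q_{(k\wedge N)+1}=0$ and

$$Q_i=q_i\{\rho(1-q_i)+(1-\rho)Q_{i+1}\}.$$

If $Q_{i+1}\le\psi(\rho)$, maximizing the quadratic in $q_i$ gives

$$Q_i\le\frac{\{\rho+(1-\rho)\psi(\rho)\}^2}{4\rho}=\psi(\rho),$$

because $\rho+(1-\rho)\psi(\rho)=2\rho/(1+\sqrt\rho)$. By backward induction, $Q_1\le\psi(\rho)$.

In (S.1), let $J\to\infty$, then $\eta_0\to0$, and then $k\to\infty$. This proves $\limsup p_{J,m}\le\psi(\rho)$ for $\rho>0$. The case $\rho=0$ follows because $p_{J,m}$ is nondecreasing in $m$ and $\psi(\rho)\to0$ as $\rho\to0$. ∎

## S2 Proof of Theorem 3

The next lemma is a distributional form of the fact that segments minimize mean width for a given circumradius (Linhart, 1977). We claim no novelty for it.

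**Lemma S2.1.** *Let $v_s$ be finitely many unit vectors whose convex hull contains the origin, and let $f(x)=\max_s\langle v_s,x\rangle$. If $\xi$ is a standard Gaussian vector, then $f(\xi)$ stochastically dominates the absolute value of a standard normal variable.*

*Proof.* The function $f$ is convex and nonnegative, and $|\nabla f|=1$ almost everywhere. Let $B$ be a standard Brownian motion. By Tanaka's formula for a maximum, $f(B_r)$ equals $\beta_r=\int_0^r\nabla f(B)\cdot dB$ plus a nondecreasing process. By Lévy's characterization, $\beta$ is a standard Brownian motion.

For every $r\le1$ we have $f(B_1)\ge f(B_r)+\beta_1-\beta_r\ge\beta_1-\beta_r$. Thus $f(B_1)\ge\beta_1-\min_{r\le1}\beta_r$, and the right side has the law of $|\beta_1|$. ∎

*Proof of Theorem 3.* Normalize $\sum_ew_e=1$ and put $\bar\lambda=\sum_ew_e\lambda_e$. The vector $S$ is $N(0,\Sigma)$. The variable

$$T-\bar\lambda'S=\sum_e\sqrt{w_e}\,(\lambda_e-\bar\lambda)'G_e$$

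is uncorrelated with $S$, hence independent of it. Let $\mathbf 1_s$ be the $s$th unit vector and $g_s=\Sigma^{1/2}(\mathbf 1_s-\bar\lambda)$. By Jensen's inequality, the variance of $T-\bar\lambda'S$ satisfies

$$\sum_ew_e\bigl|\Sigma^{1/2}(\lambda_e-\bar\lambda)\bigr|^2\le\sum_s\bar\lambda_s|g_s|^2=:\tau^2.$$

Since $\max_sS_s\ge\bar\lambda'S$, the probability of $\mathcal U$ is nondecreasing in this variance. The value $\tau^2$ is attained by $J$ events, where event $s$ has base date $s$ and $w_s=\bar\lambda_s$. It suffices to treat this design. Part (ii) now follows from Theorem 2.

For (i), there is no miss if $\tau=0$, so let $\tau>0$. With $y_s=(\tau,-g_s)$ and a standard Gaussian $\xi\in\mathbb R^{J+1}$,

$$\mathbb P(\mathcal U)=\mathbb P\bigl(\langle y_s,\xi\rangle>0\text{ for all }s\bigr).$$

We use the standard reduction to the nearest point of a convex hull; see Mulgund (2026) for its use in the opposite extremal problem. Let $\kappa a$, with $|a|=1$, be the point of the convex hull of the $y_s/|y_s|$ nearest the origin. All first coordinates are positive, so $\kappa>0$. Moreover, $\langle y_s,a\rangle\ge\kappa|y_s|$ for every $s$. Write $a=(a_0,a_1)$. Since $\sum_s\bar\lambda_sg_s=0$,

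$$2\tau^2\kappa^2=\kappa^2\sum_s\bar\lambda_s|y_s|^2\le\sum_s\bar\lambda_s\langle y_s,a\rangle^2=a_0^2\tau^2+\sum_s\bar\lambda_s\langle g_s,a_1\rangle^2\le\tau^2.$$

Therefore $\kappa\le\sqrt{1-\kappa^2}$.

For the indices that carry positive weight in a convex representation of $\kappa a$, we have

$$y_s/|y_s|=\kappa a-\sqrt{1-\kappa^2}\,v_s,$$

where the $v_s$ are unit vectors orthogonal to $a$ whose convex hull contains the origin. Define $f$ from these vectors as in Lemma S2.1. If all $\langle y_s,\xi\rangle$ are positive, then $\langle a,\xi\rangle>f(\xi)$, and the two sides of this inequality are independent. For independent standard normals $\zeta,\zeta'$, the lemma gives

$$\mathbb P(\mathcal U)\le\mathbb P(\zeta>|\zeta'|)=\tfrac14.$$

By symmetry $\mathbb P(\mathcal L)=\mathbb P(\mathcal U)$. The example in Section 4 shows that the bound is attained. ∎
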